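# Exact Worst-Case Rates for Values and Residuals along Newton-like Inertial Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract** In a Hilbert space, we consider the Newton-like inertial system of Attouch and László, with damping $\alpha/t$, $\alpha>1$, in which a maximally monotone operator $A$ having a zero enters through its Yosida approximation of index $\lambda(t)$. For $\lambda(t)=\lambda t^2$ with $\lambda>1/(\alpha-1)^2$, estimates of order $o(1/t^2)$ are known, but they concern regularized quantities. We determine the worst-case order, at the trajectory itself, of the residual $\|x-J_Ax\|$ and, for $A=\partial f$ with $f$ smooth or Lipschitz, of $f(x)-\min f$. A second threshold appears at $\lambda=4/(\alpha-1)^2$. Below it there is no rate, even for a convex function on the line with Lipschitz derivative. From the threshold on, we obtain explicit polynomial rates, up to an explicit logarithm at the threshold, and matching examples in dimension one or two. We also prove lower bounds for $\lambda(t)=\lambda t^r$ with $r\ne2$. Among all these schedules with $r\ge0$, the estimate $f(x(t))-\min f=O(1/t^2)$ holds for all Lipschitz convex functions having a minimizer exactly when $r=2$, $\alpha>5$ and $4/(\alpha-1)^2\le\lambda\le1/(2(\alpha-3))$.

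## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $A:\mathcal H\to2^{\mathcal H}$ is a maximally monotone operator with $S=A^{-1}(0)\neq\emptyset$. We write $J_{\lambda A}=(I+\lambda A)^{-1}$ and $A_\lambda=(I-J_{\lambda A})/\lambda$. Our subject is the system

$$
\text{(DIN-AVD)}\qquad \ddot x(t)+\frac\alpha t\dot x(t)+\beta\frac d{dt}\big(A_{\lambda(t)}(x(t))\big)+A_{\lambda(t)}(x(t))=0,\qquad t\ge t_0>0,
$$

of Attouch and László [5], without error term. The standing assumptions and notation are

$$
\alpha>1,\quad\beta\ge0,\quad\lambda(t)=\lambda t^r\ \text{ with }\lambda>0,\ r\ge0,\qquad\gamma:=\alpha-1 .
$$

We ask how well the point $x(t)$ solves the problem. We measure this by the residual $\|A_1x(t)\|=\|x(t)-J_Ax(t)\|$, whose index is fixed. When $A=\partial f$, we also use $F(x(t))$, where $F:=f-\min f$.

### 1.1 Inertial dynamics with a growing Yosida parameter

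For smooth convex $f$ and $\alpha\ge3$, the equation $\ddot x+\frac\alpha t\dot x+\nabla f(x)=0$ gives $F(x(t))=O(1/t^2)$, see [14, 4]. Attouch and Peypouquet [6] carried this equation over to monotone operators by using $A_{\lambda t^2}$, and Attouch and Cabot [3] treated more general coefficients. Attouch and László [5] added the Newton-like term. For $r=2$ and $\lambda>1/\gamma^2$, they proved weak convergence to a zero and $\|A_{\lambda(t)}x(t)\|=o(1/t^2)$. For $A=\partial f$, with $f_\lambda$ the Moreau envelope, they also obtained

$$
f_{\lambda(t)}(x(t))-\min f=o(1/t^2),\qquad F\big(\operatorname{prox}_{\lambda(t)f}x(t)\big)=o(1/t^2).
$$

These three estimates do not measure the progress of $x(t)$. Indeed, for $z\in S$,

$$
\|A_{\lambda t^2}x\|\le\frac{\|x-z\|}{\lambda t^2},\qquad F(\operatorname{prox}_{\lambda t^2f}x)\le f_{\lambda t^2}(x)-\min f\le\frac{\|x-z\|^2}{2\lambda t^2}.
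$$

So they hold along *every* curve that converges strongly to a point of $S$, however slowly.

The later work on splitting [7] and time scaling [8, 10] also states its fast rates for regularized quantities. Marcavillaca and Roldán [11] obtain rates for $x(t)$ when $\beta=0$, under metric subregularity. Qu and Bian [13] and Adly, Maulén and Vilches [1] estimate the original objective, but for systems whose smoothing parameter tends to zero. To our knowledge, the rates at $x(t)$ for (DIN-AVD), without a growth condition on $A$, have not been determined.

### 1.2 The exact rates

When $\lambda\ge4/\gamma^2$, let $0<\mu\le\nu$ be the roots of $s^2-\gamma s+1/\lambda=0$. For $u\ge1$ set

$$
m(u)=u^{-\mu}\ \text{ if }\mu<\nu,\qquad m(u)=u^{-\mu}(1+\log u)\ \text{ if }\mu=\nu .
$$

We call $f$ *smooth* if it is convex with a Lipschitz gradient, and *Lipschitz* if it is convex and Lipschitz. The following table defines four regimes and two functions $\varphi,\psi$.

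| Regime | Parameters | Residual: $\varphi(t)$ | Smooth $f$: $\varphi(t)^2$ | Lipschitz $f$: $\psi(t)$ |
|---|---|---|---|---|
| I | $0\le r<2$ | $t^{r/2-1}$ | $t^{r-2}$ | $t^{r/2-1}$ |
| II | $r=2,\ \lambda<4/\gamma^2$ | $1$ | $1$ | $1$ |
| III | $r=2,\ \lambda\ge4/\gamma^2,\ \mu\le2$ | $m(t)^{2/(\mu+2)}$ | $m(t)^{4/(\mu+2)}$ | $m(t)$ |
| IV | $r=2,\ \lambda\ge4/\gamma^2,\ \mu>2$ | $t^{-1}$ | $t^{-2}$ | $t^{-2}$ |

Each entry is an upper bound, provided that $A=\partial f$ and $\alpha>3$ in regime I, and that $\lambda>1/\gamma^2$ in regime II. In these two regimes the upper bounds follow quickly from [5]. The upper bounds in regimes III and IV, and the lower bounds, are the contribution of this paper.

Each entry is also a lower bound, for all $\alpha>1$ and $\beta\ge0$: the estimate fails in some example once it is multiplied by any prescribed function $\varepsilon(t)\to0$. For $r>0$, the examples are convex functions on $\mathbb R$ or $\mathbb R^2$.

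Thus the guarantee deteriorates as $r$ increases to $2$, and it disappears in regime II. It returns once $\lambda$ reaches four times the bound required in [5]. Three of the four pairs $(\alpha,\lambda)$ used in the experiments of [5] lie in regime II.

### 1.3 Link with averaging

Take $r=2$, $\beta=0$ and $p(t)=J_{\lambda(t)A}x(t)$. In the variable $\log t$, the system reads $x''+\gamma x'+x/\lambda=p/\lambda$. The impulse response of this linear equation is nonnegative exactly when $\lambda\gamma^2\ge4$. In that case $x$ is an average of the past of $p$. Otherwise $x$ can overshoot, and our examples make it do so at arbitrarily sparse times.

The factorization behind the averaging is classical for non-oscillatory linear equations, see Pólya [12]. Transferring rates to an averaged curve by Jensen's inequality is the method of Attouch, Boţ and Nguyen [2], who average a rescaled gradient flow. Our use of monotonicity under averages is in the spirit of the transportation formula of [9].

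### 1.4 Organization of the paper

Section 2 gives two first-order formulations. Section 3 bounds the residual for general operators. Section 4 constructs the examples. Section 5 treats the values and identifies the parameters that give the rate $O(1/t^2)$. Two technical lemmas are proved in the appendix.

## 2 First-order formulations of (DIN-AVD)

Along a trajectory, put

$$
v=A_{\lambda(t)}x,\qquad p=x-\lambda(t)v,\qquad q=x+\frac t\gamma(\dot x+\beta v).
$$

Then $v\in Ap$. Differentiating $q$ shows that (DIN-AVD) is equivalent to

$$
\dot x=\frac\gamma t(q-x)-\beta v,\qquad\dot q=-\frac{t-\beta}\gamma\,v. \tag{1}
$$

The right-hand side is Lipschitz in $(x,q)$. Hence data given at any time determine a unique trajectory on $[t_0,+\infty[$. While $v=0$, the point $q$ is constant and $x-q$ is a multiple of $t^{-\gamma}$.

We use the following results from [5, Theorems 2 and 4].

**Theorem A** *a) If $r=2$ and $\lambda>1/\gamma^2$, every trajectory is bounded and converges weakly to a point of $S$. Moreover,*

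$$
\|\dot x\|=o(1/t),\qquad\|v\|=o(1/t^2),\qquad\int_{t_0}^{\infty}\big(t\|\dot x\|^2+t^3\|v\|^2\big)dt<+\infty .
$$

*b) If $A=\partial f$ with $f$ proper, convex and lower semicontinuous, and $\alpha>3$, every trajectory is bounded, $F(p(t))=O(1/t^2)$ and $\|x(t)-p(t)\|=O(t^{r/2-1})$.*

The second formulation is available from the threshold on.

**Proposition 1** *Let $r=2$ and $\lambda\ge4/\gamma^2$, and put $\kappa=1/\lambda$. There are $T\ge t_0$ and positive continuous functions $\omega$, $a=\mu+O(1/t)$ and $b=\nu+O(1/t)$ on $[T,+\infty[$, depending only on $\alpha,\beta,\lambda,t_0$, with the following property. Along any trajectory, $w:=x+\gamma\omega(q-x)$ satisfies*

$$
t\dot w=a\,(p-w),\qquad t\dot x=b\,(w-x)+\frac{\kappa\beta}t(p-x). \tag{2}
$$

*If $\beta=0$, one can take $T=t_0$.*

*Proof* Put $y=\gamma(q-x)$. Since $t^2v=\kappa(x-p)$, system (1) gives

$$
t\dot x=y-\frac{\kappa\beta}t(x-p),\qquad t\dot y=-\gamma y-\kappa\Big(1-\frac{\alpha\beta}t\Big)(x-p).
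$$

Take $\omega=1/\nu+O(1/t)$ from Lemma 4, and set

$$
b=\frac1\omega,\qquad a=\kappa\omega+\frac{\kappa\beta}t(1-\alpha\omega).
$$

Both are positive after increasing $T$ if $\beta>0$. The second equation of (2) is immediate. By Lemma 4, $1+t\dot\omega-\gamma\omega=-a\omega$. Therefore

$$
t\dot w=(1+t\dot\omega-\gamma\omega)y-a(x-p)=a(p-w).\qquad\square
$$

Let us integrate (2). For $T\le\tau\le t$, define

$$
E(t,\tau)=\exp\Big(-\int_\tau^t a(s)\frac{ds}s\Big),\qquad\pi_0(t,\tau)=\exp\Big(-\int_\tau^t\Big(b(s)+\frac{\kappa\beta}s\Big)\frac{ds}s\Big),
$$

$$
\pi_1(t,\tau)=\int_\tau^t\pi_0(t,s)b(s)E(s,\tau)\frac{ds}s,\qquad K(t,\tau)=a(\tau)\pi_1(t,\tau)+\frac{\kappa\beta}\tau\pi_0(t,\tau).
$$

Variation of constants gives, for $T\le\sigma\le t$,

$$
x(t)=\pi_0(t,\sigma)x(\sigma)+\pi_1(t,\sigma)w(\sigma)+\int_\sigma^tK(t,\tau)p(\tau)\frac{d\tau}\tau. \tag{3}
$$

The weights are nonnegative. Their total mass is $1$, because equal constants $x=w=p$ solve (2). The expansions of $a$ and $b$ yield

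$$
E(t,\sigma)\asymp(\sigma/t)^\mu,\qquad\pi_0(t,\sigma)\asymp(\sigma/t)^\nu,\qquad\pi_0(t,\sigma)+\pi_1(t,\sigma)\asymp m(t/\sigma). \tag{4}
$$

Here $\asymp$ denotes two-sided bounds with constants depending only on the parameters. Below, $C$ is a constant that may change from line to line and does not depend on the time variables.

## 3 Asymptotic behavior of the residual

**Theorem 1** *Let $A$ be maximally monotone with $S\ne\emptyset$. Suppose that $r=2$ and $\lambda>1/\gamma^2$. Every trajectory has the following properties.*

*(i) (convergence) $\|A_1x(t)\|\to0$ and $\int_{t_0}^\infty\|A_1x(t)\|^2\,dt/t<+\infty$.*

*(ii) (pointwise estimates) If $\lambda\ge4/\gamma^2$, then $\|A_1x(t)\|=O(\varphi(t))$.*

*Proof* The map $A_1$ is nonexpansive and $A_1(p+v)=v$. Hence

$$
\|A_1x\|\le\|x-p\|+2\|v\|\le C\|x-p\|. \tag{5}
$$

Since $x-p=\lambda t^2v$, assertion (i) follows from Theorem A.

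**An integral estimate.** For $j\in\mathcal H$, put $G_j(t)=\langle v(t),p(t)-j\rangle$. By (1),

$$
(t-\beta)G_j=-\frac\gamma2\frac d{dt}\|q-j\|^2+(t-\beta)\langle v,p-q\rangle .
$$

By Theorem A, the curves $p,q,w$ are bounded. The last term is integrable, because

$$
t\|v\|\,\|p-q\|\le C(t^3\|v\|^2+t\|\dot x\|^2).
$$

Also $G_j=O(1/t^2)$, so $\beta G_j$ is integrable. Thus, for $j$ in any bounded set, there is a single $\delta$ such that

$$
t^2|G_j(t)|\le\delta,\qquad\Big|\int_\sigma^t\tau G_j(\tau)\,d\tau\Big|\le\delta\qquad(T\le\sigma\le t). \tag{6}
$$

**Averaging.** Fix $t$, and put $j=J_Ax(t)$ and $u=x(t)-j\in Aj$. The point $j$ is bounded independently of $t$. Monotonicity gives $\langle u,p(\tau)-j\rangle\le G_j(\tau)$. By (3) and (4),

$$
\|u\|^2=\langle u,x(t)-j\rangle\le Cm(t/\sigma)\|u\|+\int_\sigma^tK(t,\tau)G_j(\tau)\frac{d\tau}\tau .
$$

We estimate the integral by (6) and Lemma 5.

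If $\mu>2$, take $\sigma=T$. Then $\|u\|^2\le Cm(t/T)\|u\|+Ct^{-2}$, so $\|u\|=O(1/t)$.

If $\mu\le2$, we obtain $\|u\|\le Cm(t/\sigma)+C\sigma^{-1}m(t/\sigma)^{1/2}$. Choose $\sigma=m(t)^{-1/(\mu+2)}$. For large $t$ we have $\max(1,T)\le\sigma\le t$ and

$$
m(t/\sigma)\le\sigma^\mu m(t)=\sigma^{-2}=\varphi(t). \tag{7}
$$

This proves (ii). $\square$

## 4 Some slow trajectories

If $\nabla f$ is $L$-Lipschitz, then

$$
\|\nabla f(x)\|\le(1+L)\|x-\operatorname{prox}_fx\|,\qquad\|\nabla f(x)\|^2\le2LF(x). \tag{8}
$$

So, for smooth $f$, a lower bound on the gradient gives lower bounds on the residual and on the values.

Our building block is the *ramp*

$$
R_\eta(\xi)=\int_0^\xi\min(\eta,s_+)\,ds,\qquad\eta>0 .
$$

Its Moreau envelope of index $\ell$ has derivative $\min(\eta,\xi_+/(1+\ell))$.

### 4.1 Below the threshold

**Theorem 2** *Assume regime I or II, and let $\varepsilon$ be a positive function with $\varepsilon(t)\to0$. Take $\mathcal H=\mathbb R$ if $r>0$, and $\mathcal H=\ell^2$ if $r=0$. The functions below have minimizers, and the trajectories start from rest.*

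*(i) (smooth case) There are a smooth $f$ on $\mathcal H$ and a trajectory with*

$$
\limsup_{t\to\infty}\frac{\|\nabla f(x(t))\|}{\varepsilon(t)\,t^{r/2-1}}=+\infty .
$$

*(ii) (Lipschitz case) There are a Lipschitz $f$ on $\mathcal H$ and a trajectory with*

$$
\limsup_{t\to\infty}\frac{F(x(t))}{\varepsilon(t)\,t^{r/2-1}}=+\infty .
$$

*(iii) (all large times) In regime II, suppose also that $\varepsilon$ is nonincreasing and $\int^\infty\varepsilon(t)\,dt/t<+\infty$. There are a smooth $f$ on $\ell^2$ and a trajectory with $\|\nabla f(x(t))\|^2\ge\varepsilon(t)$ for all large $t$.*

By (iii), selecting the best point seen so far does not restore a polynomial rate in regime II. For example, $F(x(t))\ge(\log t)^{-2}$ can hold for all large $t$. When $\lambda>1/\gamma^2$, Theorem 1(i) shows that the integrability condition in (iii) is necessary.

The construction uses a very shallow ramp, which is felt only at a late time and then throws the trajectory against a *wall* $U$. For (i) and (iii), take $U(\xi)=R_1(-\xi)$ and $\iota=1$. For (ii), take $U(\xi)=\max(-\xi,0)$ and $\iota=0$.

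We use two elementary facts about convex functions on $\mathbb R$.

- If $0$ minimizes $f$, then $\operatorname{prox}_{\ell f}\xi$ lies between $0$ and $\xi$, and depends only on the restriction of $f$ to that segment.
- Adding to $f$ a convex $C^1$ function $g$ with $|g'|\le\eta$ changes $f_\ell'$ by at most $\eta$. Indeed, $\tilde p=\operatorname{prox}_{\ell(f+g)}\xi$ equals $\operatorname{prox}_{\ell f}(\xi-\ell g'(\tilde p))$. By Gronwall's lemma, the solution of (1) then changes by $O(\eta)$ on compact time intervals.

**Lemma 1** *Assume regime I or II. There is $\Gamma=\Gamma(\alpha,\lambda,r)>0$ with the following property. Let $0<c<h$ satisfy $d:=\Gamma(h-c)-c>0$, and fix $T_*>\max(t_0,\beta)$. For each $\eta>0$, let $(x,q)$ solve (1) on $[T_*,+\infty[$ for the function $R_\eta(\cdot-c)$. Suppose that $(x(T_*),q(T_*))\to(x_*,h)$ as $\eta\to0$, with $x_*>c$.*

*Then $x\le\max(x(T_*),q(T_*))$, and $x$ has a first zero $t_1$ for small $\eta$. As $\eta\to0$, $\sqrt\eta\,t_1$ has a finite positive limit and $q(t_1)\to-d$.*

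*Proof* We have $0\le v\le\eta$. So $q$ is nonincreasing, and the upper bound on $x$ follows from (1). Integrating (1), with $q_*=q(T_*)$, gives

$$
q(t)=q_*+O(\eta t^2),\qquad x(t)=q_*+(x(T_*)-q_*)(T_*/t)^\gamma+O(\eta t^2). \tag{9}
$$

In particular, there is $\theta_0>0$ such that $x>c$ on $[T_*,\theta_0/\sqrt\eta]$ for all small $\eta$.

**Rescaling.** Let $X_\eta,Q_\eta,V_\eta$ be the values of $x,q,v/\eta$ at $t=\theta/\sqrt\eta$. Then

$$
X_\eta'=\frac\gamma\theta(Q_\eta-X_\eta)-\beta\sqrt\eta\,V_\eta,\qquad Q_\eta'=-\frac{\theta-\beta\sqrt\eta}\gamma V_\eta,\qquad V_\eta=\min\Big(1,\frac{(X_\eta-c)_+}{\eta+\lambda\theta^r\eta^{1-r/2}}\Big).
$$

By (9), the pairs $(X_\eta,Q_\eta)$ are bounded and equi-Lipschitz on compact subsets of $]0,+\infty[$. Let $(X,Q)$ be any locally uniform limit along a sequence $\eta\to0$. It satisfies $X'=\frac\gamma\theta(Q-X)$, and $X,Q=h+O(\theta^2)$ near $0$. On the maximal interval $]0,\theta_c[$ where $X>c$,

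$$
(\theta^\alpha X')'=-\theta^\alpha V,\qquad V=\begin{cases}1&\text{if }r<2,\\ \min\big(1,\frac{X-c}{\lambda\theta^2}\big)&\text{if }r=2.\end{cases} \tag{10}
$$

Near $0$ we have $V=1$ and $X=h-\theta^2/(2\alpha+2)$. Hence (10) determines $X$, and $X'<0$.

**The crossing.** The time $\theta_c$ is finite. This is clear if $r<2$. If $r=2$ and $\theta_c=+\infty$, then $Y=X-c$ is, for large $\theta$, a positive solution of

$$
Y''+\frac\alpha\theta Y'+\frac Y{\lambda\theta^2}=0 .
$$

This is impossible, since the characteristic roots of this Euler equation are not real when $\lambda\gamma^2<4$.

By (10), $X'(\theta_c)<0$. Equation (10) is invariant under $(\theta,X-c)\mapsto(s\theta,s^2(X-c))$. Therefore

$$
Q(\theta_c)-c=\theta_cX'(\theta_c)/\gamma=-\Gamma(h-c),
$$

with $\Gamma>0$ independent of $h$ and $c$.

The $C^1$ function $X$ crosses $c$ at $\theta_c$, and $Q$ is constant while $X<c$. So $Q=-d$ after $\theta_c$, and $X$ decreases to $-d$, crossing $0$ transversally. The limit $(X,Q)$ is thus unique, and the conclusions follow. $\square$

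**Lemma 2** *Assume regime I or II. There are positive constants $\theta_-<\theta_+$, $C_1$, $C_2$, $\bar t$ with the following property. Let $f\ge0$ be convex on $\mathbb R$ and equal to $U$ on $]-\infty,0]$. Suppose that $x(t_1)=0$ and $q(t_1)=-d$, with $t_1\ge\bar t$ and $0<d\le1$. Put $\ell=\sqrt{\lambda(t_1)}$.*

*a) We have $x(t)\le-C_1d\,t^{r/2-1}$ for $t_1+\theta_-\ell\le t\le t_1+\theta_+\ell$.*

*b) If $r>0$, then $x$ first returns to $0$ at a time $t_2>t_1+\theta_+\ell$, and $0<q(t_2)\le C_2d$.*

*Proof* Put $L(t)=\lambda(t)+\iota$. While $-L\le x\le0$, we have $v=x/L$. Write

$$
t=t_1+\ell\theta,\qquad x(t)=-\frac{\gamma d\ell}{t_1}Y(\theta).
$$

Then $Y(0)=0$, $Y'(0)=1$ and

$$
Y''+\Big(\frac{\alpha\ell}t+\frac{\beta\ell}L\Big)Y'+\Big(\frac{\ell^2}L-\frac{\beta\ell^2\dot L}{L^2}\Big)Y=0 .
$$

This problem does not involve $d$. As $t_1\to\infty$, its coefficients converge locally uniformly in $\theta\ge0$, so $Y$ converges in $C^1$ on compact intervals. On such intervals $|x|\le L$ for large $t_1$. The limit solution is positive for small $\theta>0$, which gives a).

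If $r>0$, the limit equation is

$$
Y''+\frac{\alpha\varpi}{1+\varpi\theta}Y'+\frac Y{(1+\varpi\theta)^2}=0,
$$

where $\varpi=0$ for $r<2$ and $\varpi=\sqrt\lambda$ for $r=2$. This is the harmonic oscillator in the first case, and an oscillatory Euler equation in the second. The limit solution therefore has a first positive zero, which is simple. This zero persists for large $t_1$, and $t_2/t_1$ stays bounded. Finally, $q(t_2)=-(t_2/t_1)\,d\,Y'((t_2-t_1)/\ell)$, which gives b). $\square$

*Proof of Theorem 2* **Induction on the line.** Let $r>0$, and use the data $x(t_0)=1$, $\dot x(t_0)=0$ throughout. Start with $f_0=U$, $c_0=2$ and $h_0=1$. The trajectory for $f_0$ is constant.

We construct functions $f_k=f_{k-1}+R_{\eta_k}(\cdot-c_k)$, vanishing on $[0,c_k]$, whose trajectories $(x_k,q_k)$ have two properties. First, $q_k$ is eventually equal to a constant $h_k\in\,]0,c_k[$, and $x_k\to h_k$. Second, at some time $s_k\ge k$,

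$$
\min(1,-x_k(s_k))>k\,\varepsilon(s_k)s_k^{r/2-1}. \tag{11}
$$

Suppose that $f_{k-1}$ has been constructed. Choose $c_k$ slightly smaller than $\Gamma h_{k-1}/(1+\Gamma)$, so that $d=\Gamma(h_{k-1}-c_k)-c_k$ satisfies

$$
0<2d<\min(1,c_k/C_2).
$$

Fix a large $T_*$ with $q_{k-1}(T_*)=h_{k-1}$ and $c_k<x_{k-1}(T_*)<c_{k-1}$.

As $\eta_k\to0$, the state of the new trajectory at $T_*$ tends to that of the old one. While the new trajectory lies in $[0,c_{k-1}]$, it feels only the new ramp. By Lemma 1, for small $\eta_k$ it stays below $c_{k-1}$ and reaches $0$ at an arbitrarily large time $t_1$, with $d/2<-q_k(t_1)<2d$. Lemma 2a) then gives (11), since $\varepsilon(t)\to0$.

By Lemma 2b), the trajectory returns to $0$ with $h_k:=q_k(t_2)\in\,]0,c_k[$. Afterwards $v=0$, and $x_k$ increases to $h_k$. This completes the induction step.

**The limit.** Inequality (11) is strict and concerns a single time. It survives the addition to $f_k$ of any convex $C^1$ function with derivative bounded by some $\delta_k>0$. At step $k$, we require in addition that

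$$
\eta_k\le c_{k-1}-c_k,\qquad\eta_k\le2^{-k}\min(1,\delta_1,\dots,\delta_{k-1}).
$$

Then $f=U+\sum_kR_{\eta_k}(\cdot-c_k)$ is convex and Lipschitz, with $\min f=f(0)=0$. Its trajectory satisfies (11) for every $k$.

If $\iota=0$, then $F(x(s_k))=-x(s_k)$, which gives (ii). If $\iota=1$, then $f'$ is $1$-Lipschitz, because the intervals $[-1,0]$ and $[c_k,c_k+\eta_k]$ have disjoint interiors. Moreover $|f'(x(s_k))|=\min(1,-x(s_k))$, which gives (i).

**Direct sums.** It remains to treat $r=0$ and (iii). Fix $c\in\,]0,1[$ with $0<\Gamma(1-c)-c<1$. Let $x^\eta$ be the trajectory starting from rest at $1$ for $f^\eta=U+R_\eta(\cdot-c)$. Given a positive sequence $(\rho_k)\in\ell^2$ and numbers $\eta_k\in\,]0,1]$, set

$$
f(\xi)=\sum_k\rho_k^2f^{\eta_k}(\xi_k/\rho_k),\qquad\xi\in\ell^2 .
$$

This function is convex and Lipschitz, is minimized at $0$, and has a $1$-Lipschitz gradient if $\iota=1$. Its trajectory starting from rest at $(\rho_k)$ has coordinates $\rho_kx^{\eta_k}(t)$.

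For $r=0$, take $\rho_k=2^{-k}$. By Lemmas 1 and 2a), we can choose $\eta_k$ so small that

$$
\rho_k^2\min(1,-x^{\eta_k}(s_k))>k\varepsilon(s_k)/s_k
$$

at some time $s_k\ge k$. This gives (i) and (ii).

In regime II, the same two lemmas provide $s>0$, $\Lambda>1$ and $c'\in\,]0,1[$ such that, for all small $\eta$,

$$
x^\eta(t)\le-c'\quad\text{whenever}\quad s\le t\sqrt\eta\le\Lambda s .
$$

Index the sum by large $k$, and take $\eta_k=s^2\Lambda^{-2k}$ and $\rho_k=\sqrt{\varepsilon(\Lambda^k)}/c'$. The assumptions on $\varepsilon$ give $(\rho_k)\in\ell^2$. For $\Lambda^k\le t\le\Lambda^{k+1}$, we obtain $\|\nabla f(x(t))\|^2\ge\rho_k^2c'^2\ge\varepsilon(t)$. This proves (iii). $\square$

### 4.2 From the threshold on

**Theorem 3** *Let $r=2$ and $\lambda\ge4/\gamma^2$, and let $\varepsilon$ be a positive function with $\varepsilon(t)\to0$.*

*(i) For $f(\xi)=|\xi|$ on $\mathbb R$, some trajectory satisfies $\liminf_{t\to\infty}F(x(t))/m(t)>0$.*

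*(ii) There are a function $f$ on $\mathbb R$, both smooth and Lipschitz and having a minimizer, and a trajectory such that*

$$
\limsup_{t\to\infty}\frac{t^2F(x(t))}{\varepsilon(t)}=+\infty,\qquad\limsup_{t\to\infty}\frac{|f'(x(t))|}{\varepsilon(t)\,m(t)^{2/(\mu+2)}}=+\infty .
$$

*(iii) If $\mu>2$, there are a smooth $f$ on $\mathbb R^2$, having a minimizer, and a trajectory such that*

$$
\limsup_{t\to\infty}\frac{t\|\nabla f(x(t))\|}{\varepsilon(t)}=+\infty .
$$

The proof rests on a minimum principle.

**Lemma 3** *There is $M>0$, depending only on the parameters, with the following property. Let real functions $x,w,p$ satisfy (2), and let $l\in\mathbb R$ and $\eta\ge0$. Suppose that $x(T),w(T)\ge l$ and that $p\ge\min(x,l)-\eta t^2$ on $[T,+\infty[$. Then $x,w,p\ge l-M\eta t^2$ on $[T,+\infty[$.*

*Proof* The function $N=\max(l-x,l-w,0)$ is locally Lipschitz, $N(T)=0$, and $l-p\le N+\eta t^2$. At almost every $t$, its derivative is that of a term attaining the maximum. In each case (2) gives

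$$
t\dot N\le(\sup a+\kappa\beta/T)\,\eta t^2 .
$$

Integration gives the result. $\square$

*Proof of Theorem 3* We prescribe $x(T)$ and $w(T)$, which amounts to prescribing $x(T)$ and $q(T)$. Put $l_k=2^{-k}$ for $k\ge0$.

**(i)** Take $x(T)=w(T)=1$. Since $p\ge\min(x,0)$, Lemma 3 gives $p\ge0$. By (3), $x(t)\ge\pi_0(t,T)+\pi_1(t,T)$, and (4) concludes.

**(ii)** Take $x(T)=w(T)=1$ and

$$
f(\xi)=\sum_{k\ge1}R_{\eta_k}(\xi-l_k),\qquad\eta_k\le l_k/2,\quad\eta_{k+1}\le\eta_k/2 .
$$

The derivative $f'$ is bounded and $1$-Lipschitz, and $\min f=0$. We choose the $\eta_k$ successively, each under finitely many smallness conditions.

On $]-\infty,l_{k-1}]$ we have $f'\le2\eta_k$. Since $p=x-\lambda t^2f'(p)$, it follows that $p\ge\min(x,l_{k-1})-2\lambda\eta_kt^2$. With $M'=2\lambda M$, Lemma 3 gives

$$
x(t),\,w(t),\,p(t)\ge l_{k-1}-M'\eta_kt^2\qquad(k\ge1,\ t\ge T). \tag{12}
$$

Define $\sigma_k$ by $M'\eta_k\sigma_k^2=l_k/2$. Take $\eta_k$ so small that $\sigma_k\ge\max(T,k)$ and that $\varepsilon(t)\le l_k^2/k$ for $t\ge\sigma_k$. By (12), $x(\sigma_k),w(\sigma_k)\ge3l_k/2$. Hence

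$$
F(x(\sigma_k))\ge R_{\eta_k}(l_k/2)\ge\frac{\eta_kl_k}4=\frac{l_k^2}{8M'\sigma_k^2}.
$$

This is the first assertion.

Next, use (3) and (4) with $\sigma=\sigma_k$, and (12) with index $k+1$. For a constant $C_3>0$ depending only on the parameters,

$$
x(t)-l_k\ge C_3\,l_k\,m(t/\sigma_k)-M'\eta_{k+1}t^2\qquad(t\ge\sigma_k).
$$

For small $\eta_k$, there is $u_k>1$ with $C_3l_km(u_k)=2\eta_k$, that is, $m(u_k)=1/(C_3M'\sigma_k^2)$. Put $s_k=u_k\sigma_k$, and require $M'\eta_{k+1}s_k^2\le\eta_k$. Then $x(s_k)\ge l_k+\eta_k$, so $f'(x(s_k))\ge\eta_k$.

Since $u_k^{-\mu}\le m(u_k)$, we have $\sigma_k\le u_k^\mu$ for small $\eta_k$. Therefore, whether or not $\mu=\nu$,

$$
m(s_k)\le(1+\mu)\sigma_k^{-\mu}m(u_k)\le C\sigma_k^{-\mu-2}.
$$

It follows that $m(s_k)^{2/(\mu+2)}\le C\eta_k/l_k$, with $C$ independent of $k$. Since $\varepsilon(s_k)\le l_k^2/k$, the second assertion follows.

**(iii) A curved valley.** Enlarging $\varepsilon$, we may assume that it is nonincreasing and that $\varepsilon(t)\ge1/t$ for large $t$. Let $1\ge\delta_1\ge\delta_2\ge\dots>0$. Let $g$ be the $C^1$ function that vanishes on $]-\infty,0]$, with $g''=\delta_k$ on $]l_k,l_{k-1}[$ and $g''=0$ on $]1,+\infty[$. Set

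$$
f(\xi,y)=R_1(y)+R_1(g(\xi)-y).
$$

This function is smooth, and its set of minimizers is $]-\infty,0]\times\{0\}$. Take $x(T)=w(T)=(1,0)$, and denote coordinates by subscripts.

If $p_2<0$, then $\partial_yf(p)<0$, so $x_2<p_2$. Thus $p_2\ge\min(x_2,0)$, and Lemma 3 gives $x_2,p_2\ge0$. If $p_1\le l_{k-1}$, it follows that

$$
\partial_\xi f(p)\le g(p_1)g'(p_1)\le\delta_k^2 .
$$

Define $\sigma_k$ by $\lambda M\delta_k^2\sigma_k^2=l_k/2$. The product $\delta_k\sigma_k$ does not depend on the choice of $\delta_k$. We can therefore take $\delta_k$ so small that

$$
\sigma_k\ge\max(T,k),\qquad k\,\varepsilon(\sigma_k)\le\delta_k\sigma_kl_k^2. \tag{13}
$$

A second application of Lemma 3 gives $x_1(\sigma_k)\ge3l_k/2$.

**The defect in Jensen's inequality.** Suppose, for a contradiction, that $\|\nabla f(x(t))\|=O(\varepsilon(t)/t)$. Consider the convex function $\Phi(\xi,y)=g(\xi)-2y$. Where $0\le y\le1$ and $g(\xi)\le1$, we have $\partial_yf=\min(y,-\Phi)$, and hence $|\Phi|\le2|\partial_yf|$.

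By Theorem A, $x(t)$ and $p(t)$ converge to a minimizer, and $\nabla f(p)=v=o(1/t^2)$. Consequently

$$
|\Phi(x(t))|\le C\varepsilon(t)/t,\qquad|\Phi(p(t))|\le C/t^2 .
$$

The first equation of (2) gives $t\frac d{dt}\Phi(w)\le a(\Phi(p)-\Phi(w))$. Since $\mu>2$, we obtain $\Phi(w(t))\le C/t^2$.

For large $\sigma$, let $D_\sigma\ge0$ be the difference between $\Phi$ and its tangent affine function at $x(2\sigma)$. Average $D_\sigma$ with the weights of (3) for $t=2\sigma$. The linear term averages to zero, so the result is at most $C\varepsilon(\sigma)/\sigma$. Since $\pi_0(2\sigma,\sigma)$ is bounded away from zero,

$$
\int_{x_1(2\sigma)}^{x_1(\sigma)}(x_1(\sigma)-s)\,g''(s)\,ds=D_\sigma(x(\sigma))\le C\,\frac{\varepsilon(\sigma)}\sigma. \tag{14}
$$

Fix a large $k$, and put $d_n=2^{-n/2}l_k/16$ for $n\ge0$. Then $\sum_nd_n<l_k/4$. Since $\lim x_1(t)\le0$, there is a first $n$ with

$$
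x_1(2^n\sigma_k)-x_1(2^{n+1}\sigma_k)\ge d_n .
$$

For $\sigma=2^n\sigma_k$, we then have $5l_k/4\le x_1(\sigma)\le1$. As $g''\ge\delta_k$ almost everywhere on $]l_k,1[$, the integral in (14) is at least $\delta_kd_n^2/2$. Multiplying (14) by $\sigma$ gives

$$
\delta_k\sigma_kl_k^2\le512\,C\,\varepsilon(\sigma_k).
$$

This contradicts (13) for large $k$. $\square$

### 4.3 Superquadratic growth

**Proposition 2** *Let $r>2$, and let $f$ be a convex function on $\mathbb R$ whose only minimizer is $0$. Some trajectory satisfies $x(t)\ge1/2$ for all large $t$.*

*Proof* Prescribe $x=q=1$ at a time $T_*\ge\max(t_0,\beta)$. While $|x|\le2$, we have $|v|\le2/(\lambda t^r)$. Integrating (1) gives first $|q-1|\le CT_*^{2-r}$ and then $|x-1|\le CT_*^{2-r}$, with $C$ independent of $T_*$. It suffices to take $T_*$ large. $\square$

## 5 The convex case

**Theorem 4** *Let $f:\mathcal H\to\mathbb R$ be convex and continuous, with a minimizer. Let $x$ be a trajectory for $A=\partial f$.*

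*a) In regime I with $\alpha>3$, the residual is $O(t^{r/2-1})$. Moreover, $F(x(t))=O(t^{r/2-1})$ if $f$ is Lipschitz, and $F(x(t))=O(t^{r-2})$ if $f$ is smooth.*

*b) In regime II with $\lambda>1/\gamma^2$, we have $F(x(t))\to0$ if $f$ is Lipschitz or smooth.*

*c) In regime III, $F(x(t))=O(m(t))$. If $f$ is smooth, then $F(x(t))=O(m(t)^{4/(\mu+2)})$.*

*d) In regime IV, $F(x(t))=o(1/t^2)$.*

*Proof* Fix $z\in S$. The subgradient inequality gives $0\le F(p(t))\le G_z(t)=\langle v(t),p(t)-z\rangle$. If $\nabla f$ is $L$-Lipschitz, the descent lemma and (8) give

$$
F(\xi+\zeta)\le2F(\xi)+L\|\zeta\|^2. \tag{15}
$$

Assertions a) and b) follow from Theorem A by comparing $x$ with $p$. We use (5) for the residual, and (15) or the Lipschitz property for the values.

**Jensen's inequality.** Consider regimes III and IV. Since $G_z\ge0$, estimate (6) shows that $tG_z(t)$ is integrable. Also $t^2G_z(t)\to0$. Hence $G=F\circ p$ satisfies the hypotheses of Lemma 5 on $[\sigma,+\infty[$, with a constant $\delta(\sigma)$ that is bounded and tends to $0$ as $\sigma\to\infty$. By (3) and (4),

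$$
F(x(t))\le Cm(t/\sigma)\big(F(x(\sigma))+F(w(\sigma))\big)+\int_\sigma^tK(t,\tau)F(p(\tau))\frac{d\tau}\tau. \tag{16}
$$

If $\mu\le2$, take $\sigma=T$. Lemma 5 gives $F(x(t))=O(m(t))$.

If $\mu>2$, Lemma 5 gives $\limsup_{t\to\infty}t^2F(x(t))\le C\delta(\sigma)$ for every $\sigma\ge T$. This proves d).

**Smooth functions in regime III.** Choose $\sigma$ as in (7). Let $\xi$ be the point obtained from the right-hand side of (3) by replacing $x(\sigma)$ and $w(\sigma)$ with $z$. By (4) and (7),

$$
\|x(t)-\xi\|\le Cm(t/\sigma)\le C\varphi(t).
$$

By Jensen's inequality and Lemma 5,

$$
F(\xi)\le C\sigma^{-2}m(t/\sigma)\le C\varphi(t)^2 .
$$

Inequality (15) concludes. $\square$

Theorems 1–4 and (8) establish the table of Section 1.2. They also identify the parameters for which the nonsmooth objective itself decays at the accelerated rate.

**Corollary 1** *Let $\alpha>1$, $\beta\ge0$ and $\lambda(t)=\lambda t^r$, with $\lambda>0$ and $r\ge0$. The following are equivalent.*

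*(i) For every Lipschitz convex $f$ on a Hilbert space, having a minimizer, every trajectory satisfies $f(x(t))-\min f=O(1/t^2)$.*

*(ii) We have $r=2$, $\alpha>5$ and*

$$
\frac4{(\alpha-1)^2}\le\lambda\le\frac1{2(\alpha-3)} .
$$

*Under (ii), the estimate holds for every continuous convex $f$ having a minimizer. It improves to $o(1/t^2)$ if $\lambda<1/(2(\alpha-3))$.*

*Proof* Theorem 2(ii) and Proposition 2 show that (i) requires $r=2$ and $\lambda\ge4/\gamma^2$. In that case, Theorems 3(i) and 4 show that (i) is equivalent to $m(t)=O(1/t^2)$. This means $\mu\ge2$ and $\nu>2$.

Since $\mu+\nu=\gamma$, these inequalities force $\gamma>4$. For $\gamma>4$ we have $\nu>2$, and

$$
(\mu-2)(\nu-2)=\frac1\lambda-2(\alpha-3).
$$

The equivalence follows, and the last two assertions come from Theorem 4. $\square$

For example, when $\alpha=7$, the admissible interval is $1/9\le\lambda\le1/8$. For $1/36<\lambda<1/9$, all the conclusions of [5, Theorem 3] hold, but the values have no rate.

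**Remark 1** Estimate (16) uses only that $F$ is convex and continuous, with $0\le F(p)\le G_z$. These properties also hold for the gap $F(\xi,y)=\mathcal L(\xi,y^*)-\mathcal L(\xi^*,y)$, where $\mathcal L$ is a continuous convex-concave function with saddle point $z=(\xi^*,y^*)$ and $A$ is its saddle operator. So the gap is $O(m(t))$ in regime III and $o(1/t^2)$ in regime IV.

## 6 Conclusion, perspective

For $\lambda(t)=\lambda t^2$, the condition $\lambda(\alpha-1)^2>1$ of [5] makes the trajectories converge, but a rate for the values or the residual requires $\lambda(\alpha-1)^2\ge4$. The full rate $O(1/t^2)$ for Lipschitz convex functions requires in addition $\alpha>5$ and an upper bound on $\lambda$. None of the exponents depends on $\beta$, so a constant Newton-like correction does not improve these worst-case orders.

We have given no upper bounds for $r<2$ with $\alpha\le3$, or for $r=2$ with $\lambda(\alpha-1)^2\le1$. We have also not treated error terms or discrete algorithms. For the algorithm of [6], a discrete form of Proposition 1 would be the natural first step.

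## A Auxiliary results

Both lemmas assume $\lambda\ge4/\gamma^2$ and use $\kappa=1/\lambda=\mu\nu$.

**Lemma 4** *For some $T\ge t_0$, the equation*

$$
t\dot\omega=-1+\gamma\omega-\kappa\omega^2-\frac{\kappa\beta}t\,\omega(1-\alpha\omega)
$$

*has a positive solution $\omega=1/\nu+O(1/t)$ on $[T,+\infty[$. If $\beta=0$, one can take $T=t_0$ and $\omega=1/\nu$.*

*Proof* With $\omega=1/\nu+\chi$, the equation becomes $t\dot\chi=(\nu-\mu)\chi-N(t,\chi)$, where

$$
N(t,\chi)=\kappa\chi^2+\frac{P(\chi)}t,\qquad P(\chi)=\kappa\beta\Big(\frac1\nu+\chi\Big)\Big(1-\frac\alpha\nu-\alpha\chi\Big).
$$

If $\beta=0$, take $\chi=0$. In general, it suffices to find a fixed point of

$$
(\mathcal T\chi)(t)=\int_t^\infty(t/\tau)^{\nu-\mu}N(\tau,\chi(\tau))\frac{d\tau}\tau .
$$

Put $B=1+\max_{[-1,1]}|P|$. Consider the continuous functions on $[T,+\infty[$ with $\|\chi\|_*:=\sup t|\chi(t)|\le B$, where $T\ge B$. Since $\nu\ge\mu$,

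$$
\|\mathcal T\chi\|_*\le B-1+\frac{\kappa B^2}{2T},\qquad\|\mathcal T\chi-\mathcal T\tilde\chi\|_*\le\frac CT\|\chi-\tilde\chi\|_* .
$$

For large $T$, the map $\mathcal T$ is a contraction of this ball, and $1/\nu+\chi>0$. $\square$

**Lemma 5** *Let $\sigma\ge T$, and let $G$ be a measurable function such that, for all $t\ge\sigma$,*

$$
t^2|G(t)|\le\delta,\qquad\Big|\int_\sigma^t\tau G(\tau)\,d\tau\Big|\le\delta .
$$

*Then, with $C$ depending only on the parameters,*

$$
\Big|\int_\sigma^tK(t,\tau)G(\tau)\frac{d\tau}\tau\Big|\le\begin{cases}C\delta\,\sigma^{-2}m(t/\sigma)&\text{if }\mu\le2,\\ C\delta\,t^{-2}&\text{if }\mu>2.\end{cases}
$$

*Proof* By Fubini's theorem, the integral equals

$$
\int_\sigma^t\pi_0(t,\tau)\Big(b(\tau)W(\tau)+\frac{\kappa\beta}\tau G(\tau)\Big)\frac{d\tau}\tau,\qquad W(t):=\int_\sigma^ta(\tau)E(t,\tau)G(\tau)\frac{d\tau}\tau .
$$

Since $a(\tau)E(t,\tau)=\mu(\tau/t)^\mu(1+O(1/\tau))$,

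$$
t^\mu W(t)=\mu\int_\sigma^t\tau^{\mu-2}\,\tau G(\tau)\,d\tau+O\Big(\delta\int_\sigma^t\tau^{\mu-4}d\tau\Big).
$$

Put $B(t)=\max(\sigma^{\mu-2},t^{\mu-2})$. Integration by parts bounds the first integral in absolute value by $2\delta B(t)$. The second integral is at most $B(t)/T$. Hence

$$
|W(t)|+|G(t)|\le C\delta\,t^{-\mu}B(t).
$$

By (4), the quantity to be estimated is at most

$$
C\delta\int_\sigma^t(\tau/t)^\nu\,\tau^{-\mu}B(\tau)\frac{d\tau}\tau .
$$

If $\mu\le2$, then $\tau^{-\mu}B(\tau)=\sigma^{-2}(\sigma/\tau)^\mu$. If $\mu>2$, then $\tau^{-\mu}B(\tau)=\tau^{-2}$ and $\nu>2$. Evaluating the integral gives the two bounds. $\square$

## References

1. S. Adly, J.J. Maulén, E. Vilches, Penalty-based smoothing and accelerated inertial dynamics for convex supremum optimization, arXiv:2601.15208.
2. H. Attouch, R.I. Boţ, D.-K. Nguyen, Fast convex optimization via time scale and averaging of the steepest descent, arXiv:2208.08260.
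3. H. Attouch, A. Cabot, Convergence of damped inertial dynamics governed by regularized maximally monotone operators, J. Differential Equations 264 (2018).
4. H. Attouch, Z. Chbani, J. Peypouquet, P. Redont, Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity, Math. Program. 168 (2018).
5. H. Attouch, S.C. László, Continuous Newton-like inertial dynamics for monotone inclusions, Set-Valued Var. Anal. 29 (2021).
6. H. Attouch, J. Peypouquet, Convergence of inertial dynamics and proximal algorithms governed by maximally monotone operators, Math. Program. 174 (2019).
7. R.I. Boţ, D.A. Hulett, Second order splitting dynamics with vanishing damping for additively structured monotone inclusions, arXiv:2201.01017.
8. R.I. Boţ, M.A. Karapetyants, A fast continuous time approach with time scaling for nonsmooth convex optimization, arXiv:2203.00711.
9. R.S. Burachik, C.A. Sagastizábal, B.F. Svaiter, ε-enlargements of maximal monotone operators: theory and applications, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999.
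10. M.H. Le, A. Simonetto, High-resolution inertial dynamics with time-rescaled gradients for nonsmooth convex optimization, arXiv:2603.25401.
11. R.T. Marcavillaca, F. Roldán, Convergence rates of inertial dynamics under metric subregularity, arXiv:2612.08217.
12. G. Pólya, On the mean-value theorem corresponding to a given linear homogeneous differential equation, Trans. Amer. Math. Soc. 24 (1922).
13. X. Qu, W. Bian, Fast inertial dynamic algorithm with smoothing method for nonsmooth convex optimization, arXiv:2112.09304.
14. W. Su, S. Boyd, E.J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res. 17 (2016).
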